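\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rel}[1]{\mathrel{\mathbf{#1}}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Deciding RCC8 networks with betweenness over bounded convex regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a conceptual space, concepts are convex regions, and a concept lies between two others if it is contained in the convex hull of their union. We study networks in which RCC8 relations are imposed on such convex hulls, with variables ranging over compact convex sets with non-empty interior. When the number of dimensions is not prescribed, realizability was known to be PSPACE-hard. We show that it is decidable, and in fact EXPTIME-complete. Moreover, a realizable network with $k$ constraints can be realized by polytopes with integer vertices in $\R^n$, for every $n\geq 2k$. The proof reduces the geometric problem to a game on sign vectors. We also determine what happens when the number of dimensions is prescribed: realizability in $\R^n$ is decidable for $n\leq 2$ and undecidable for every fixed $n\geq 3$.
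\end{abstract}

\end{frontmatter}

\section{Introduction}

The calculus RCC8 describes a pair of regions by one of eight topological relations, which record whether the regions touch, overlap or contain one another \cite{RCC}. One of its uses is to reason about conceptual spaces, in which concepts are convex regions of a space with many dimensions \cite{GW}. Inclusion then models subsumption, and contact models the existence of borderline cases.

A main reason for representing concepts geometrically is that one concept can lie \emph{between} others. If \emph{zebra} is contained in the convex hull of \emph{rabbit} and \emph{giraffe}, then every convex property shared by rabbits and giraffes holds for zebras. This is the basis of interpolative reasoning \cite{SP,IGS}. It calls for networks in which RCC8 relations may be imposed on terms $x\bowtie y$, denoting the convex hull of $x\cup y$. Convex hulls were already part of the original region connection calculus \cite{RCC}, and they interact with the topological relations in ways that the composition table does not capture.

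\begin{example}\label{exIntro}
Let $x,y,z$ be compact convex regions with $x\subseteq y\bowtie z$, $y\subseteq x\bowtie z$ and $x\not\subseteq z$. Then $x\bowtie z=y\bowtie z$, and this set has an extreme point outside $z$. That point belongs to both $x$ and $y$, so $x$ and $y$ cannot be disconnected.
\end{example}

Without betweenness, the effect of convexity is well understood. In a fixed dimension $n\geq2$, convex realizability is decidable and as hard as the existential theory of the reals \cite{DGC,SL15}. Schockaert and Li \cite{SL15} showed that this difficulty disappears when enough dimensions are available, since every consistent RCC8 network then has a convex solution. They closed by asking how far this phenomenon extends to richer languages for concepts, and named betweenness as the first example.

For the coarser calculus RCC5, atomic networks with betweenness can be decided in polynomial time \cite{SL13}. For RCC8, Schockaert and Li later showed that realizability by bounded convex regions in a high-dimensional space is PSPACE-hard, and they isolated an NP-complete fragment \cite{SL18}. To our knowledge, no decision procedure was known for the general problem. The obstacle is that betweenness constraints can be cyclic, as in Example~\ref{exIntro}. A point of $x$ has to be a convex combination of points of $y$ and $z$, these points have to be decomposed in turn, and the whole infinite process has to stay bounded.

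In this paper we settle the decidability of the problem for bounded convex regions, both in unrestricted dimension and in each fixed dimension.
\begin{enumerate}
\item If the dimension is unrestricted, realizability is EXPTIME-complete. Integer polytopes suffice, and so does a number of dimensions which is linear in the number of constraints.
\item Realizability in $\R^n$ is decidable for $n\leq 2$ and undecidable for each fixed $n\geq 3$.
\end{enumerate}
With betweenness, a sufficient supply of dimensions therefore turns an undecidable problem into a decidable one.

Several related results concern other languages. First-order theories of convexity are undecidable \cite{Grz,Tressl}, as are quantifier-free languages with Boolean operations and connectedness over the plane \cite{KNPZ}. The networks considered here have no quantifiers and no Boolean operations on regions. A description logic with the operator $\bowtie$ is shown to be PSPACE-hard in \cite{IGS}. Our treatment of the plane follows the plan used by Bukh and Jeffs \cite{BJ} for convex codes, which is to bound the number of vertices in a polygonal solution, although the bound is obtained in a different way.

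Section~\ref{secPrelim} defines the problem and recalls the facts about games that we need. Section~\ref{secOverview} states the results. Section~\ref{secHigh} treats unrestricted dimension and Section~\ref{secFixed} treats fixed dimensions.

\section{Preliminaries}\label{secPrelim}

We use standard facts about separation, relative interiors and support functions of convex sets, which can be found in \cite{Rock}. The interior of $A$ is written $\intr A$, and $A\bowtie B$ stands for $\conv(A\cup B)$.

\subsection{RCC8 networks with betweenness}

A \emph{body} is a compact convex subset of $\R^n$ ($n\geq1$) with non-empty interior. Any two bodies $a,b$ are in exactly one of eight \emph{base relations}, namely the six below and the converses of $\mathbf{TPP}$ and $\mathbf{NTPP}$.
\begin{center}
\begin{tabular}{ll}
\hline
$\mathbf{DC}$ & $a\cap b=\emptyset$\\
$\mathbf{EC}$ & $a\cap b\neq\emptyset$ and $\intr a\cap\intr b=\emptyset$\\
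$\mathbf{PO}$ & $\intr a\cap\intr b\neq\emptyset$, $a\not\subseteq b$ and $b\not\subseteq a$\\
$\mathbf{EQ}$ & $a\subseteq b$ and $b\subseteq a$\\
$\mathbf{TPP}$ & $a\subseteq b$, $b\not\subseteq a$ and $a\not\subseteq\intr b$\\
$\mathbf{NTPP}$ & $a\subseteq\intr b$\\
\hline
\end{tabular}
\end{center}
A \emph{term} is an expression $x_1\bowtie\dots\bowtie x_r$, where $r\geq1$ and the $x_j$ are variables. A \emph{constraint} has the form $s\,R\,t$, where $s,t$ are terms and $R$ is a non-empty set of base relations. A \emph{network} is a finite non-empty set of constraints. A \emph{solution} in $\R^n$ assigns a body to each variable such that, for each constraint $s\,R\,t$, the base relation between the values of $s$ and $t$ belongs to $R$. A network is \emph{realizable} if it has a solution in $\R^n$ for some $n$.

We write $\mathbf P$ for inclusion and $\mathbf C$ for non-empty intersection. Both are unions of base relations.

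\subsection{A normal form}

It is convenient to make separating hyperplanes explicit. A \emph{system} consists of finitely many variables, symbols $f_1,\dots,f_d$ with $d\geq1$, and finitely many \emph{rules} of the following forms:
\begin{enumerate}
\item[(R1)] $x\subseteq y\bowtie z$;
\item[(R2)] $x\subseteq\intr y$;
\item[(R3)] $x\subseteq\{f_i\geq0\}$ or $x\subseteq\{f_i\leq0\}$;
\item[(R4)] $x\neq\emptyset$.
\end{enumerate}
We abbreviate $x\subseteq y\bowtie y$ to $x\subseteq y$. A \emph{model} in $\R^n$ consists of compact convex sets $K_x$ and non-constant affine functions $f_i:\R^n\to\R$ which satisfy the rules. The sets $K_x$ may be empty or lower-dimensional.

\begin{lemma}\label{lemNormal}
Let $\Theta$ be a network with $k$ constraints, each of which specifies a single base relation. In polynomial time one can construct a system $\Sigma$ with $d\leq2k$ such that, for every $n$, the solutions of $\Theta$ in $\R^n$ are exactly the restrictions of the models of $\Sigma$ in $\R^n$ to the variables of $\Theta$. Every variable of $\Sigma$ has a rule (R4).
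\end{lemma}
\begin{proof}
We impose (R4) on all variables, including the fresh ones below. The rules $x\subseteq w$, $y\subseteq w$ and $w\subseteq x\bowtie y$ express $w=x\bowtie y$, so every term can be named by a variable. The rule $w\subseteq\intr x$, with $w$ fresh, expresses that $x$ is a body. By the separation theorem, each condition on bodies in the left column below holds iff the rules in the right column can be satisfied, with $w,w',f$ fresh.
\begin{center}
\begin{tabular}{ll}
\hline
$x\cap y\neq\emptyset$ & $w\subseteq x$,\ \ $w\subseteq y$\\
$\intr x\cap\intr y\neq\emptyset$ & $w\subseteq\intr x$,\ \ $w\subseteq\intr y$\\
$\intr x\cap\intr y=\emptyset$ & $x\subseteq\{f\geq0\}$,\ \ $y\subseteq\{f\leq0\}$\\
$x\cap y=\emptyset$ & $x\subseteq\intr w$,\ \ $w\subseteq\{f\geq0\}$,\ \ $y\subseteq\{f\leq0\}$\\
$x\not\subseteq\intr y$ & $w\subseteq x$,\ \ $w\subseteq\{f\geq0\}$,\ \ $y\subseteq\{f\leq0\}$\\
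$x\not\subseteq y$ & $w\subseteq x$,\ \ $w\subseteq\intr w'$,\ \ $w'\subseteq\{f\geq0\}$,\ \ $y\subseteq\{f\leq0\}$\\
\hline
\end{tabular}
\end{center}
Each base relation is a conjunction of such conditions and of rules (R1) and (R2), and it uses at most two functions.
\end{proof}

\subsection{Streett games}\label{secStreett}

Consider a finite directed graph with $N$ vertices, each of which has a successor and belongs to one of two players, Builder (she) and Spoiler (he). The owner of the current vertex chooses the next one. In a \emph{Streett game} we are also given pairs $(I_1,R_1),\dots,(I_d,R_d)$ of vertex sets. Builder wins an infinite play if, for every $i$ such that $I_i$ is visited infinitely often, $R_i$ is visited infinitely often as well. Otherwise Spoiler wins.

We use the following classical facts.
\begin{itemize}
\item From every vertex, one of the players has a winning strategy. Builder has a finite-memory strategy which wins from all vertices from which she can win \cite{BL,Zielonka}.
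\item Spoiler has a \emph{positional} strategy, i.e.\ one which depends only on the current vertex, that wins from all remaining vertices \cite{Klarlund,Zielonka}.
\item The winner from each vertex can be computed in time $(Nd)^{O(d)}$ \cite{PP}.
\end{itemize}

\section{Overview of the results}\label{secOverview}

Throughout, networks and solutions are those of Section~\ref{secPrelim}, so all regions are bounded and convex. The main result is the following.

\begin{theorem}\label{thmMain}
\leavevmode
\begin{enumerate}
\item[(a)] If a network with $k$ constraints is realizable, then for every $n\geq2k$ it has a solution in $\R^n$ which consists of polytopes with integer vertices.
\item[(b)] Deciding whether a network is realizable is EXPTIME-complete. The lower bound holds even if each constraint is one of the base relations $\mathbf{EQ}$, $\mathbf{EC}$ and $\mathbf{NTPP}$.
\end{enumerate}
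\end{theorem}

The dimension in (a) has to grow linearly with $k$, even without betweenness, because the networks of \cite[Section 5.2]{SL15} have $O(n)$ constraints and need more than $n$ dimensions.

To prove the upper bound, we record only the signs of $f_1,\dots,f_d$ at a point, and we keep track of the steps in which the values of these functions are pushed away from zero. This leads to a Streett game. The central step is a compactness argument which shows that every model, however complicated its regions, gives Builder a win.

For a prescribed number of dimensions we have the following two results.

\begin{theorem}\label{thmPlane}
For $n\leq2$, it can be decided in exponential space whether a network has a solution in $\R^n$.
\end{theorem}

\begin{theorem}\label{thmUndec}
For every fixed $n\geq3$, it is undecidable whether a network has a solution in $\R^n$.
\end{theorem}

The difference between the two cases is that polygons of bounded size suffice in the plane. From three dimensions on, a network can force a region to have infinitely many extreme points, and these can store a computation.

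\section{Realizability in an unrestricted number of dimensions}\label{secHigh}

\subsection{Upper bounds}

Fix a system $\Sigma$. We may assume that it contains the rule $x\subseteq x$ for every variable $x$.

The intuition behind the game is as follows. Suppose that $p$ lies strictly between $q$ and $r$, and that $f_i(p)>0$. Unless $f_i$ is constant on this segment, one endpoint has a larger value than $p$, and we say that it carries the coordinate $i$. The value at the other endpoint can be chosen afresh. Values can thus be kept bounded if no sequence of decompositions carries a coordinate too often without a fresh start. Counters which are incremented and reset, and their treatment by finite-memory strategies, are familiar from boundedness problems for automata; see for instance \cite{Boj}.

\paragraph{The game}
A \emph{cell} is a pair $(x,\sigma)$, where $x$ is a variable and $\sigma\in\{-1,0,1\}^d$ respects the rules (R3) for $x$. That is, $\sigma_i\geq0$ if $x\subseteq\{f_i\geq0\}$ is a rule, and $\sigma_i\leq0$ if $x\subseteq\{f_i\leq0\}$ is a rule.

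A \emph{split} of $(x,\sigma)$ consists of two cells $(x^1,\sigma^1)$ and $(x^2,\sigma^2)$, called its children, together with one of the following labels for each coordinate $i$:
\begin{itemize}
\item \emph{shared}, which requires $\sigma^1_i=\sigma^2_i=\sigma_i$;
\item \emph{carried by child $j$}, which requires $\sigma^j_i=\sigma_i\neq0$ and leaves the sign in the other child free;
\item \emph{opened}, which requires $\sigma_i=0$ and $\sigma^1_i=-\sigma^2_i\neq0$.
\end{itemize}
The two children are distinguished even if they are equal as cells. When a child is selected, the coordinates carried by that child are \emph{incremented}. The coordinates which are opened or carried by the other child are \emph{reset}.

The game is played in rounds. A round starts at a cell $(x,\sigma)$, which we call an \emph{outer position}, and has two steps.
\begin{enumerate}
\item Builder proposes a split of $(x,\sigma)$ in which both children have the variable $x$. Spoiler selects a child $(x,\tau)$, which we call an \emph{inner position}.
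\item Spoiler chooses a rule (R1) or (R2) with $x$ on the left, and Builder proposes a split of $(x,\tau)$. For a rule $x\subseteq y\bowtie z$, each child must have $y$ or $z$ as its variable. For a rule $x\subseteq\intr y$, both children must have the variable $y$ and no coordinate may be shared. Spoiler selects a child, which is the next outer position.
\end{enumerate}
Builder loses if she cannot move. She wins an infinite play if every coordinate which is incremented infinitely often is also reset infinitely often.

This is a Streett game with $d$ pairs. Its vertices are the outer positions, the inner positions, the stages at which a rule has been chosen or a split has been proposed, and one vertex for each selection of a child of a proposed split. The vertices of the last kind record the increments and resets. Dead ends lead to a loop which is won by Spoiler. The number of vertices is $2^{O(d)}$ times a polynomial in the size of $\Sigma$.

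\begin{proposition}\label{propGame}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\Sigma$ has a model in $\R^n$ for some $n$.
\item[(ii)] For every rule $x\neq\emptyset$, Builder wins from some outer position $(x,\sigma)$.
\item[(iii)] $\Sigma$ has a model in $\R^d$ in which the $f_i$ are the coordinate functions and each $K_x$ is the convex hull of finitely many integer points.
\end{enumerate}
\end{proposition}

Clearly (iii) implies (i). The other two implications are Lemmas~\ref{lemSound} and~\ref{lemComplete}.

\paragraph{From strategies to polytopes}

\begin{lemma}\label{lemSound}
Condition (ii) implies condition (iii).
\end{lemma}
\begin{proof}
Fix a winning outer position for each rule (R4), and a finite-memory strategy with which Builder wins from these positions. We only consider plays which start at one of them and follow this strategy.

Let $N$ be the number of pairs consisting of a vertex and a memory state. No coordinate is incremented $N+1$ times without being reset in between. Otherwise two of these increments would occur at the same pair, and Spoiler could win by repeating the intermediate moves forever. At any moment of a play, let $c_i\in\{0,\dots,N\}$ be the number of increments of $i$ since its last reset, or since the start if there has been none. Put $A=2^{N+1}$ and
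\[
J(t)=[A-2^t,\;3^tA],\qquad B(\sigma,c)=\prod_{i=1}^d\sigma_iJ(c_i).
\]
For $0\leq t\leq N$, the interval $J(t)$ has positive length and consists of positive numbers.

Let $K_x$ be the convex hull of all boxes $B(\sigma,c)$ such that some play reaches the outer or inner position $(x,\sigma)$ with counters $c$. There are finitely many boxes, and their vertices are integer points. The rules (R3) and (R4) hold by construction.

Suppose that the strategy proposes a split at a position with box $B$. Let $B^1$ and $B^2$ be the boxes obtained when Spoiler selects the first and the second child. We claim that
\begin{equation}\label{eqBox}
B\subseteq\tfrac12(B^1+B^2),
\end{equation}
and that $B$ lies in the interior of the right-hand side if no coordinate is shared. This can be checked one coordinate at a time.
\begin{itemize}
\item If $i$ is shared, the three intervals coincide.
\item If $i$ is opened, then $0$ is an interior point of $\frac12(J(0)-J(0))$.
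\item If $i$ is carried, assume by symmetry that $\sigma_i=1$, and let $t=c_i$. One child has the interval $J(t+1)$. The other has $J(0)$, $\{0\}$ or $-J(0)$, so its minimum is less than $A$ and its maximum is greater than $-A$. The minimum of the average is therefore less than $\frac12(A-2^{t+1}+A)=A-2^t$, and its maximum is greater than $\frac12(3^{t+1}A-A)\geq3^tA$.
\end{itemize}
Applying \eqref{eqBox} to step 1 shows that $K_x$ is the convex hull of the boxes of the inner positions with variable $x$. Applying the claim to step 2 shows that each of these boxes lies in $K_y\bowtie K_z$ for every rule $x\subseteq y\bowtie z$, and in $\intr K_y$ for every rule $x\subseteq\intr y$. Since these sets are convex, (R1) and (R2) hold.
\end{proof}

\paragraph{From models to strategies}
Given a model, Builder could try to follow actual points and their decompositions. This may fail, because the value of some $f_i$ can increase forever and still converge. Step 1 of a round is there to deal with this problem. It allows her to offer Spoiler a choice between moving to a limit point and resetting $i$.

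\begin{lemma}\label{lemComplete}
Condition (i) implies condition (ii).
\end{lemma}
\begin{proof}
Fix a model, and let $X=\{(x,p)\mid p\in K_x\}$ be the disjoint union of its sets. This is a compact space. For $\xi=(x,p)\in X$ we write $f_i(\xi)=f_i(p)$, and we call $(x,(\sgn f_i(p))_i)$ the cell of $\xi$. We show that Builder wins from the cell of every $\xi\in X$, regarded as an outer position.

\smallskip
\emph{Decompositions.} For every $(x,p)\in X$ and every rule (R1) or (R2) with $x$ on the left, fix a decomposition $p=\lambda q+(1-\lambda)r$ with $0<\lambda<1$, as follows. For $x\subseteq y\bowtie z$, take $q=r=p$ if $p$ lies in $K_y$ or in $K_z$, and take $q\in K_y$, $r\in K_z$ otherwise. For $x\subseteq\intr y$, take $q,r=p\pm v\in K_y$, where $v$ is a small vector along which no $f_i$ is constant. We regard $q$ and $r$ as elements of $X$ by attaching the appropriate variable.

The decomposition induces a legal split for step 2, whose children are the cells of $q$ and $r$. Coordinate $i$ is shared if $f_i(q)=f_i(r)$. If not, it is opened when $f_i(p)=0$, and otherwise it is carried by the endpoint at which $\sgn(f_i(p))\,f_i$ is larger. For either endpoint $q'$, we then have:
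\begin{enumerate}
\item[(D1)] coordinate $i$ is shared iff $f_i(q')=f_i(p)$;
\item[(D2)] if selecting $q'$ does not reset $i$, then $\sgn(f_i(p))\,f_i(q')\geq|f_i(p)|$.
\end{enumerate}

\smallskip
\emph{Traps.} Call a position \emph{lost} if Spoiler wins from it. Fix a positional strategy for Spoiler which wins from all lost positions. If a play starts at a lost position and follows this strategy, all its positions are lost.

We define a map $\varphi:X\to X$. At the inner position given by the cell of $\xi$, the strategy chooses a rule. If Builder answers with the split induced by the decomposition of $\xi$ for that rule, the strategy selects a child. Let $\varphi(\xi)$ be the corresponding endpoint. The map $\varphi$ need not be continuous.

Call a compact set $F\subseteq X$ a \emph{trap} if
\begin{enumerate}
\item[(T1)] the cell of some $\xi\in F$ is lost as an outer position, and
\item[(T2)] $\varphi(\xi)\in F$ for every $\xi\in F$ whose cell is lost as an inner position.
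\end{enumerate}
If our claim fails, then $X$ is a trap. Choose a trap $F$ for which
\[
Z=\{i\mid f_i\text{ is constant on }F\}
\]
has as many elements as possible. We will construct a trap for which this set is larger.

\smallskip
\emph{A coordinate which is never reset.} An \emph{$F$-round} is a round with the following properties.
\begin{itemize}
\item It starts at a lost outer position which is the cell of an element of $F$, and Spoiler follows his strategy.
\item In step 1, both children are cells of elements of $F$, and all coordinates in $Z$ are shared.
\item In step 2, Builder uses the decomposition of some $\xi\in F$ whose cell is the current inner position.
\end{itemize}
Such a round ends at the cell of $\varphi(\xi)$, which is lost, and $\varphi(\xi)\in F$ by (T2). By (D1), it increments no coordinate in $Z$. Any step 1 of the stated kind can be completed to an $F$-round, and one such step is always available, since Builder can share all coordinates.

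The $F$-rounds are thus the edges of a finite directed multigraph, whose vertices are the lost outer positions that are cells of elements of $F$. This graph is non-empty by (T1), and every vertex has an outgoing edge. Let $C$ be a strongly connected component which no edge leaves. A play which traverses every edge of $C$ infinitely often follows Spoiler's strategy, so he wins it. Hence some coordinate $i$ is incremented in some round of $C$ and reset in none. In particular $i\notin Z$.

Only a reset can change a sign, and only a non-zero coordinate can be incremented. So all cells in $C$ have the same non-zero sign in coordinate $i$. By symmetry, assume that it is positive.

\smallskip
\emph{A smaller trap.} Let $Q$ be the set of elements of $F$ whose cell is in $C$, let $\overline Q$ be its closure, and put
\[
\mu=\sup_{\xi\in Q}f_i(\xi)>0,\qquad F'=\{\xi\in\overline Q\mid f_i(\xi)=\mu\}.
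\]
Then $F'$ is a non-empty compact subset of $F$.

Let $\xi\in F'$ have the cell $(x,\tau)$. As there are finitely many cells, $\xi$ is a limit of elements of $Q$ which all have the same cell $(x,\sigma)\in C$. We have $\tau_j\in\{0,\sigma_j\}$ for all $j$, and $\tau_j=\sigma_j$ for $j\in Z\cup\{i\}$. At $(x,\sigma)$, Builder can therefore begin an $F$-round with the following split. The first child is $(x,\tau)$ and carries $i$. The second child is $(x,\sigma)$ and carries the coordinates $j$ with $\tau_j\neq\sigma_j$. All other coordinates are shared.

Selecting the second child would reset $i$ in a round of $C$. Hence Spoiler's strategy selects the first child, and Builder can complete the $F$-round using $\xi$. This round is an edge of $C$, so $\varphi(\xi)\in Q$. It does not reset $i$, so (D2) gives $f_i(\varphi(\xi))\geq f_i(\xi)=\mu$. It follows that $\varphi(\xi)\in F'$, and that the cell of $\varphi(\xi)$ is a lost outer position.

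Thus $F'$ is a trap on which $f_j$ is constant for all $j\in Z\cup\{i\}$. This contradicts the choice of $F$.
\end{proof}

This completes the proof of Proposition~\ref{propGame}.

\begin{proof}[Proof of Theorem~\ref{thmMain}(a) and of the upper bound in (b)]
A network with $k$ constraints has at most $8^k$ refinements in which every constraint is a base relation, and its solutions are the solutions of these refinements. Apply Lemma~\ref{lemNormal} to each refinement.

For (a), take a refinement which is realizable and add unused function symbols to its system until $d=n$. Then apply the implication from (i) to (iii).

For (b), test condition (ii) for each refinement. Each game has exponentially many vertices and at most $2k$ pairs, so it can be solved in exponential time by Section~\ref{secStreett}.
\end{proof}

\subsection{Lower bounds}

We will encode a string of bits by the set of functions that vanish at a point. This requires lower-dimensional sets. We obtain them inside the hyperplane which separates two externally connected regions, a device that is also used in \cite{SL15}.

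A \emph{signed system} consists of rules (R1), one rule $x_0\neq\emptyset$, and sign rules of the four forms
\[
x\subseteq\{f_i\geq0\},\qquad x\subseteq\{f_i\leq0\},\qquad x\subseteq\{f_i>0\},\qquad x\subseteq\{f_i<0\},
\]
where $1\leq i\leq d$. Models are defined as before.

\begin{lemma}\label{lemSigned}
From a signed system one can construct in polynomial time a network $\Theta$, whose constraints are the base relations $\mathbf{EQ}$, $\mathbf{EC}$ and $\mathbf{NTPP}$, with the following properties. If $\Theta$ is realizable, then the signed system has a model. If the signed system has a model in $\R^d$ in which the $f_i$ are the coordinate functions, then $\Theta$ is realizable.
\end{lemma}
\begin{proof}
We may use $\mathbf P$, because $s\rel Pt$ is equivalent to $(s\bowtie t)\rel{EQ}t$. Take fresh variables $a,b,e,a_i,b_i$ and the constraints
\[
a\rel{EC}b,\qquad e\rel{NTPP}a,\qquad a_i\rel{EC}b_i\ \ (1\leq i\leq d),\qquad x_0\rel{EC}b .
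\]
Add $x\rel Pa$ for every variable $x$ of the signed system, and $x\rel P(y\bowtie z)$ for every rule $x\subseteq y\bowtie z$. For a sign rule involving $x$ and $f_i$, take a fresh variable $u$ and add $u\rel Pa$ and $x\rel P(u\bowtie e)$. According to which of the four forms the rule has, also add
\[
u\rel Pa_i,\qquad u\rel Pb_i,\qquad u\rel{NTPP}a_i\qquad\text{or}\qquad u\rel{NTPP}b_i .
\]

Given a solution of $\Theta$, let $H$ be a hyperplane which separates $a$ from $b$. Let $f_i$ be a non-constant affine function which is non-negative on $a_i$ and non-positive on $b_i$. For convex sets $Y,Z\subseteq a$ we have $(Y\bowtie Z)\cap H=(Y\cap H)\bowtie(Z\cap H)$. Moreover $e\cap H=\emptyset$ and $\emptyset\neq x_0\cap b\subseteq H$. Hence the sets $K_x=x\cap H$ form a model.

Conversely, take a model in $\R^d$ as in the statement, and choose $M$ with $K_x\subseteq(-M,M)^d$ for all $x$. In $\R^{d+1}$, let $a=[-M,M]^d\times[0,1]$ and $b=[-M,M]^d\times[-1,0]$, and let $e$ be a body in $\intr a$. Interpret $x$ as $(K_x\times\{0\})\bowtie e$. Let $a_i$ and $b_i$ be the halves $\{f_i\geq0\}$ and $\{f_i\leq0\}$ of a cube which contains $a$ in its interior. Finally, interpret $u$ as the part of $a$ where $f_i\geq0$, $f_i\leq0$, $f_i\geq\varepsilon$ or $f_i\leq-\varepsilon$, respectively. Since the sets $K_x$ are compact, this is a solution for small $\varepsilon>0$.
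\end{proof}

\begin{proposition}\label{propHard}
Realizability is EXPTIME-hard for networks whose constraints are the base relations $\mathbf{EQ}$, $\mathbf{EC}$ and $\mathbf{NTPP}$.
\end{proposition}
\begin{proof}
An \emph{alternating program} has a finite set of states and a memory $w\in\{0,1\}^\ell$. It starts in a state $s_0$ with $w=0^\ell$. Each state has one of the instructions
\[
\textit{accept},\qquad\textit{or}(s',s''),\qquad\textit{and}(s',s''),\qquad\textit{flip}(j,\beta,s').
\]
The second and third are existential and universal branching. The last one rejects if $w_j\neq\beta$, and otherwise sets $w_j=1-\beta$ and moves to $s'$.

A bit can be tested by two flips, and read by an \textit{or} of two tests. So these programs simulate alternating Turing machines with a polynomially bounded tape, and a step counter makes all runs finite. Since alternating polynomial space equals EXPTIME \cite{CKS}, acceptance is EXPTIME-hard for programs all of whose runs are finite.

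Given such a program, we define a signed system with functions $f_{j,\beta}$, for $1\leq j\leq\ell$ and $\beta\in\{0,1\}$. For each state $s$ there is a variable $x_s$, on which all functions are required to be non-negative. We require $x_0\neq\emptyset$, $x_0\subseteq x_{s_0}$, and $x_0\subseteq\{f_{j,1}\leq0\}$ for all $j$. The instruction of $s$ contributes the following rules.
\begin{itemize}
\item For $\textit{or}(s',s'')$: $x_s\subseteq x_{s'}\bowtie x_{s''}$.
\item For $\textit{and}(s',s'')$: $x_s\subseteq x_{s'}$ and $x_s\subseteq x_{s''}$.
\item For $\textit{flip}(j,\beta,s')$, with fresh variables $y_s$ and $z_s$:
\begin{gather*}
x_s\subseteq\{f_{j,\beta}>0\},\qquad x_s\subseteq y_s\bowtie z_s,\qquad y_s\subseteq x_{s'},\\
y_s\subseteq\{f_{j,\beta}\leq0\},\qquad z_s\subseteq\{f_{j,1-\beta}<0\},
\end{gather*}
and rules stating that $f_{j',0}$ and $f_{j',1}$ vanish on $z_s$ for all $j'\neq j$.
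\end{itemize}

Suppose that there is a model. Say that a point $p$ \emph{fits} $w$ if $f_{j,1-w_j}(p)=0$ for all $j$. We show that a reachable configuration $(s,w)$ is accepting whenever some $p\in K_{x_s}$ fits $w$. The proof is by induction on the length of the longest run from $(s,w)$. The cases \textit{accept} and \textit{and} are immediate.

For \textit{or}, write $p$ as a convex combination of points from $K_{x_{s'}}\cup K_{x_{s''}}$. All functions are non-negative on these sets, so any point with positive weight fits $w$.

For $\textit{flip}(j,\beta,s')$, the inequality $f_{j,\beta}(p)>0$ gives $w_j=\beta$. Then $f_{j,1-\beta}(p)=0$, so $p\notin K_{z_s}$. Hence $p$ is a convex combination in which a point $q\in K_{y_s}\subseteq K_{x_{s'}}$ has weight $\lambda>0$, and any remaining weight is on a point of $K_{z_s}$. We have $f_{j,\beta}(q)=0$, and $f_{j',\beta'}(q)=f_{j',\beta'}(p)/\lambda$ for $j'\neq j$. So $q$ fits the new memory.

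This completes the induction. The points of $K_{x_0}$ fit $0^\ell$, so the program accepts.

Conversely, take a finite accepting computation tree. We work in $\R^{2\ell}$, with unit vectors $e_{j,\beta}$ and coordinates $f_{j,\beta}$. To a node $(s,w)$ which is reached after $t$ flips, assign the point $2^t\sum_je_{j,w_j}$, and put this point in $x_s$. Put the point of the root in $x_0$. If a node with instruction $\textit{flip}(j,\beta,s')$ has the point $p$ and its successor has the point $q$, put $q$ in $y_s$ and put
\[
2p-q=2^{t+1}(e_{j,\beta}-e_{j,1-\beta})
\]
in $z_s$. The convex hulls of the resulting finite sets form a model. The proposition now follows from Lemma~\ref{lemSigned}.
\end{proof}

This completes the proof of Theorem~\ref{thmMain}.

\section{Realizability in a fixed number of dimensions}\label{secFixed}

\subsection{One and two dimensions}

In the plane, we enlarge the sets of a model as far as possible while keeping finitely many supporting lines fixed. In terms of support functions, this becomes a problem about convex functions of one variable.

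Fix $\delta>0$ and finitely many inequalities of the forms $g_x\leq\max(g_y,g_z)$ and $g_x+\delta\leq g_y$. A tuple $(g_x)$ of continuous convex functions on $[a,b]$ is \emph{admissible} if it satisfies these inequalities at every point.

\begin{lemma}\label{lemPieces}
For every admissible tuple of $m$ functions there is an admissible tuple which is pointwise at least as large, has the same values at $a$ and $b$, and is affine on each interval of a subdivision of $[a,b]$ into at most $2^mm!$ intervals.
\end{lemma}
\begin{proof}
Call an admissible tuple \emph{maximal} if no other admissible tuple with the same values at $a$ and $b$ is pointwise at least as large. The pointwise supremum of all admissible tuples with the given end values consists of convex functions, which are bounded by their chords. These functions are lower semicontinuous, hence continuous on $[a,b]$, and they satisfy the inequalities. So the supremum is maximal.

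It remains to show that every maximal tuple has a subdivision of the stated size. We use induction on $m$, the case $m=0$ being trivial. Let $G=\max_xg_x$.

Take $t\in(a,b)$ at which $G$ is differentiable. Let $L$ be the tangent at $t$, and let $I=\{x\mid g_x(t)=G(t)\}$. For $x\in I$, a supporting line of $g_x$ at $t$ also supports $G$, so $g_x\geq L$. Any inequality whose left-hand variable is in $I$ has the form $g_x\leq\max(g_y,g_z)$ with $y\in I$ or $z\in I$. Hence replacing $g_x$ by $\max(g_x,L+\varepsilon)$ for all $x\in I$ preserves admissibility.

By maximality, this replacement changes an end value for every $\varepsilon>0$. So some $g_x$ with $x\in I$ agrees with $L$ at $a$ or at $b$, and hence on all of $[a,t]$ or all of $[t,b]$. Each $g_x$ determines at most two lines in this way. Since the points of differentiability are dense, $G$ is the maximum of at most $2m$ affine functions.

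Now let $[a',b']$ be one of the at most $2m$ pieces of $G$, with $G=L$ on it. Let $I'\neq\emptyset$ be the set of $x$ such that $g_x=L$ on $[a',b']$. By convexity, the other functions are strictly below $L$ on $(a',b')$. We claim that their restrictions to $[a',b']$ form a maximal tuple for the inequalities which do not involve $I'$.

Suppose that they could be increased, and leave them unchanged outside $[a',b']$. The resulting functions are convex on $[a,b]$, because the old supporting lines at the junctions still support them. They remain at most $L$ on $[a',b']$. An inequality which involves $I'$ has a variable of $I'$ on its right-hand side, so that side equals $L$ on $[a',b']$. The inequality holds at $a'$ and $b'$, and therefore in between, by convexity. This contradicts the maximality of $(g_x)$.

By induction, at most $2m\cdot2^{m-1}(m-1)!=2^mm!$ intervals are needed.
\end{proof}

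\begin{proof}[Proof of Theorem~\ref{thmPlane}]
For $n=1$ it suffices to try all orderings, with ties, of the endpoints of the intervals.

For $n=2$, we enumerate the refinements and apply Lemma~\ref{lemNormal}. Consider a planar model of a resulting system with $m$ variables, and let $h_x(u)=\max_{p\in K_x}\langle u,p\rangle$. A rule (R1) says that $h_x\leq\max(h_y,h_z)$. A rule (R2) says that $h_x(u)<h_y(u)$ for all $u\neq0$. A rule (R3) bounds the value of $h_x$ at one of the vectors $\pm\nabla f_i$.

The rays through these vectors and the four coordinate rays cut the plane into at most $2d+4$ sectors, each with an angle of at most $\pi/2$. In each sector, restrict the functions $h_x$ to a segment which joins non-zero points of the two boundary rays. By compactness, the restrictions are admissible for some $\delta>0$. Apply Lemma~\ref{lemPieces} and extend the new functions by positive homogeneity.

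We obtain continuous functions $h'_x\geq h_x$ which are convex on each sector and equal to $h_x$ on the rays. At each point of a ray, a linear function supporting $h_x$ also supports $h'_x$. So $h'_x$ is convex on every line which avoids the origin, and by continuity on the whole plane. It is therefore the support function of the convex hull of at most $(2d+4)2^mm!$ points. These convex hulls satisfy all rules, with the same functions $f_i$.

The existence of a model with this many vertices per set is expressed by an existential sentence over the reals of exponential length. For (R1), the sentence says that each vertex of $K_x$ is a convex combination of the vertices of $K_y$ and $K_z$. For (R2), it says that for some $\varepsilon>0$ each vertex of $K_x$, moved by $\pm\varepsilon$ along either axis, is a convex combination of the vertices of $K_y$. Rules (R3) are checked at the vertices. Since the existential theory of the reals is in PSPACE \cite{Canny}, the theorem follows.
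\end{proof}

\subsection{Three or more dimensions}

Fix $n\geq3$. In this section a \emph{cone} is a closed convex cone with apex $0$, and $\R_+=[0,\infty)$. If bodies are placed in an affine hyperplane of $\R^{n+1}$ which avoids the origin, then $\bowtie$ corresponds to the sum of the cones that they generate. All sums below involve cones inside a common pointed cone, so they are closed.

The reduction has three steps. We first store the configurations of a counter machine as extreme rays of cones, on which the instructions act by diagonal matrices. We then replace the matrices by pairs of central projections, which can be expressed by sums. Finally, we use RCC8 constraints to fix all coordinates up to a projective transformation.

\paragraph{Storing a computation on a conic}
An \emph{orthant problem} has variables which range over cones in $\R_+^n$ with non-empty interior. It has finitely many constraints of the forms
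\[
X\subseteq D(Y+Z),\qquad X\subseteq\{h\geq0\},\qquad c\in X .
\]
Here $D$ is a diagonal matrix with positive rational entries, $h$ is a non-zero rational linear form, and $c\in\R_+^n$ is a non-zero rational vector.

\begin{lemma}\label{lemOrthant}
It is undecidable whether an orthant problem has a solution.
\end{lemma}
\begin{proof}
It is undecidable whether a deterministic two-counter machine halts when it starts with both counters at zero \cite{Minsky}. We represent the counter values $(a,b)$ by $2^a3^b$, and we name each counter by its prime $\kappa\in\{2,3\}$.

We first express non-termination by constraints on subsets of $(0,\infty)$. Require $E,T_2,T_3,T\subseteq[1,\infty)$ and
\[
E\subseteq(0,1],\qquad T_2\subseteq E\cup2T_2,\qquad T_3\subseteq E\cup3T_3,\qquad T\subseteq T_3\cup2T .
\]
By repeated division, the largest solution of these constraints is $E=\{1\}$, $T_\kappa=\{\kappa^a\mid a\geq0\}$ and $T=\{2^a3^b\mid a,b\geq0\}$, with integer exponents. For each state $s$ take a set $S_s\subseteq T$, and require $1\in S_{s_0}$ for the initial state $s_0$. Add the following constraints.
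\begin{itemize}
\item If $s$ increments $\kappa$ and moves to $s'$: $S_s\subseteq\kappa^{-1}S_{s'}$.
\item If $s$ moves to $s'$ when $\kappa$ is zero, and otherwise decrements $\kappa$ and moves to $s''$: $S_s\subseteq S'_s\cup\kappa S_{s''}$, $S'_s\subseteq T_{6/\kappa}$ and $S'_s\subseteq S_{s'}$, where $S'_s$ is fresh.
\item If $s$ halts: $S_s=\emptyset$.
\end{itemize}
In any solution, induction along the run shows that $S_s$ contains every value with which $s$ is visited. So the machine does not halt. If the machine does not halt, the visited values give a solution.

With auxiliary variables, every constraint takes one of the forms in the left column below. We translate it as indicated.
\begin{center}
\begin{tabular}{ll}
\hline
$S\subseteq S'\cup S''$ & $X_S\subseteq X_{S'}+X_{S''}$\\
$S\subseteq\kappa S'$ & $X_S\subseteq G(\kappa)X_{S'}$\\
$S\subseteq[1,\infty)$ & $X_S\subseteq U^++W_2$\\
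$S\subseteq(0,1]$ & $X_S\subseteq U^-+W_2$\\
$S=\emptyset$ & $X_S\subseteq W_2$\\
$1\in S$ & $P(1)\in X_S$\\
\hline
\end{tabular}
\end{center}
From here on $\kappa$ ranges over $\{2,3,\frac12,\frac13\}$, and
\[
P(t)=(1,t,t^2,0,\dots,0),\qquad G(t)=\operatorname{diag}(1,t,t^2,1,\dots,1),
\]
so that $G(\kappa)P(t)=P(\kappa t)$. For all $S$, all $\kappa$ and $\gamma\in\{1,2\}$, we also require
\begin{gather}
W_\gamma\subseteq G(\kappa)W_\gamma,\qquad W_\gamma\subseteq\{v_1-2\gamma v_2+v_3\geq0\},\label{eqW}\\
X_S\subseteq W_1,\qquad U^\pm\subseteq W_1,\qquad U^\pm\subseteq\{\pm(v_2-v_1)\geq0\}.\notag
\end{gather}
Let $\Omega_\gamma$ be the cone $\{v\in\R_+^n\mid\gamma^2v_2^2\leq v_1v_3\}$. It is invariant under every $G(t)$ with $t>0$.

Suppose that the set constraints have a solution. Put $W_\gamma=\Omega_\gamma$ and $U^\pm=\Omega_1\cap\{\pm(v_2-v_1)\geq0\}$. Let $X_S$ be the smallest cone which contains $\Omega_2$ and all $P(t)$ with $t\in S$. This solves the orthant problem.

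Conversely, take a solution of the orthant problem. By \eqref{eqW}, $W_\gamma$ is invariant under $G(t)$ for all $t$ in the group generated by $2$ and $3$, which is dense in $(0,\infty)$. So every $v\in W_\gamma$ satisfies $v_1-2\gamma tv_2+t^2v_3\geq0$ for all $t>0$, and hence $W_\gamma\subseteq\Omega_\gamma$. In particular, all our cones lie in $\Omega_1$, and $W_2$ contains no $P(t)$ with $t>0$.

The form $t^2v_1-2tv_2+v_3+v_4+\dots+v_n$ is non-negative on $\Omega_1$, and it vanishes there only on the ray through $P(t)$. Therefore, if $P(t)$ lies in the sum of two cones contained in $\Omega_1$, it lies in one of them. It follows that the sets $S=\{t>0\mid P(t)\in X_S\}$ solve the set constraints.
\end{proof}

\paragraph{Eliminating the matrices}
Let $c_i^\pm=(e_i,\pm1)\in\R^{n+1}$ for $1\leq i\leq n$. These vectors lie in the affine hyperplane $v_1+\dots+v_n=1$, so we can fix a rational simplicial cone $\Lambda$ which contains all of them in its interior.

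A \emph{cone problem} has variables which range over cones in $\Lambda$ with non-empty interior. It has finitely many constraints of the forms
\[
X\subseteq X_1+\dots+X_r,\qquad X\subseteq\{h\geq0\},\qquad X\cap Y\neq\{0\},
\]
where $h$ is a non-zero rational linear form on $\R^{n+1}$.

\begin{lemma}\label{lemCone}
From an orthant problem one can compute a cone problem which has a solution iff the orthant problem has one.
\end{lemma}
\begin{proof}
Positive scalars act trivially on cones, so we may assume that all diagonal entries of each $D$ exceed $1$. After factorizing $D$ and introducing intermediate variables, we may assume instead that $D$ multiplies a single coordinate $v_i$ by $1+2\alpha$, for some rational $\alpha>0$.

Identify $\R^n$ with $L=\R^n\times\{0\}$. Extend linear forms by ignoring the last coordinate, and list the constraints $X\subseteq\{v_j\geq0\}$ explicitly. For a constraint $X\subseteq D(Y+Z)$, consider the hyperplane
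\[
L'=\{v+\alpha v_ic_i^+\mid v\in L\}.
\]
It has the equation $(1+\alpha)v_{n+1}=\alpha v_i$, so neither $c_i^+$ nor $c_i^-$ lies in $L$ or in $L'$. For $v\in\R_+^n$, the ray $v+\R_+c_i^+$ meets $L'$ exactly in $v'=v+\alpha v_ic_i^+$. The ray $v'+\R_+c_i^-$ meets $L$ exactly in $v'+\alpha v_ic_i^-=Dv$. We can therefore replace the constraint by
\begin{equation}\label{eqPersp}
X'\subseteq Y+Z+\R_+c_i^+,\qquad X\subseteq X'+X'+\R_+c_i^-,
\end{equation}
where the new variable $X'$ ranges over $n$-dimensional cones in $L'$. Now each variable $X$ ranges over $n$-dimensional cones in a rational hyperplane $L_X$.

It remains to replace these flat cones, and the constant vectors, by cones with interior in $\R^{n+1}$. For each $X$ take variables $\hat X$, $\hat X^+$ and $\hat X^-$. Require that $\hat X^+$ and $\hat X^-$ are contained in $\hat X$ and in the two closed half-spaces bounded by $L_X$, respectively. Every constant vector $c$ lies in $\intr\Lambda$. Choose a rational basis $h_1,\dots,h_n$ of the forms which vanish at $c$. For each $\tau\in\{-1,1\}^n$, take a variable $O_{c,\tau}$ and require $O_{c,\tau}\subseteq\{\tau_jh_j\geq0\}$ for all $j$. The constraints are translated as follows, for all $\tau$ and all signs $\epsilon,\epsilon'$.
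\begin{center}
\begin{tabular}{ll}
\hline
$X\subseteq Y+Z+\R_+c$ & $\hat X\subseteq\hat Y^\epsilon+\hat Z^{\epsilon'}+O_{c,\tau}$\\
$X\subseteq\{h\geq0\}$ & $\hat X\subseteq\{h\geq0\}$\\
$c\in X$ & $\hat X\cap O_{c,\tau}\neq\{0\}$\\
\hline
\end{tabular}
\end{center}

Suppose that this cone problem has a solution, and put $X=\hat X\cap L_X$. This cone is $n$-dimensional, because $\hat X$ has interior points on both sides of $L_X$. Let $g$ be a linear form. We make two observations.
\begin{itemize}
\item If $g\geq0$ on $Y$, then $g\geq0$ on $\hat Y^+$ or on $\hat Y^-$. Otherwise each of them contains a point at which $g<0$, and the segment between these points meets $Y$.
\item If $g(c)\geq0$, then $g\geq0$ on some $O_{c,\tau}$. If $g(c)>0$, then $g>0$ on $O_{c,\tau}\setminus\{0\}$ for some $\tau$. To see this, take a form $\omega$ which is positive on $\Lambda\setminus\{0\}$ with $\omega(c)=1$. Write $g=g(c)\omega+\sum_j\lambda_jh_j$, and choose $\tau$ with $\tau_j\lambda_j\geq0$ for all $j$.
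\end{itemize}
For a constraint $X\subseteq Y+Z+\R_+c$, the observations show that every form which is non-negative on the right-hand side is non-negative on $\hat X$. So the constraint holds, by separation. For a constraint $c\in X$, suppose that $c\notin\hat X$. Then some $g$ has $g(c)>0$ and $g\leq0$ on $\hat X$, which gives $\hat X\cap O_{c,\tau}=\{0\}$ for some $\tau$, a contradiction. Hence the orthant problem has a solution.

Conversely, take a solution of the orthant problem. In \eqref{eqPersp}, let $X'=(Y+Z+\R_+c_i^+)\cap L'$. For each variable $X$, choose a point $z_X$ in its relative interior. It is a non-zero non-negative combination of the vectors $c_j^\pm$, so it lies in $\intr\Lambda$.

We claim that $z_X\in\intr R$ for every constraint $X\subseteq R$. For half-spaces, this holds because $h$ does not vanish identically on $L$. For the constraints \eqref{eqPersp}, take $v$ in the relative interior of $Y+Z$, so that $v_i>0$. Then $v'\in L'$ is an interior point of the first right-hand side, and $Dv\in L$ is an interior point of the second. Thus $L_X$ meets $\intr R$ in both cases. The relative interior of $R\cap L_X$, which contains $z_X$, is then contained in $\intr R$.

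Let $\hat X$ be generated by $X$ and a sufficiently small ball around $z_X$, and let $\hat X^\pm$ be its two halves. Both halves contain $X$. Let $O_{c,\tau}$ be the part of $\Lambda$ on which $\tau_jh_j\geq0$ for all $j$, which contains $c$. All these cones have non-empty interior, and they solve the cone problem.
\end{proof}

\paragraph{Eliminating the coordinates}
We use the classical constructions of M\"obius and von Staudt. Incidence configurations also underlie the hardness proof of Davis, Gotts and Cohn \cite{DGC}.

In the projective space of $\R^{n+1}$, the \emph{frame} consists of the points $e_1,\dots,e_{n+1}$ and $e_0=e_1+\dots+e_{n+1}$. The fact that we need is that every rational subspace can be obtained from the frame by finitely many spans and intersections \cite{VY}.

It is enough to use two kinds of steps: spanning a hyperplane by points already constructed, and intersecting hyperplanes already constructed in a point. Indeed, independent constructible points can be extended to a basis by frame points, and independent constructible hyperplanes can be extended by coordinate hyperplanes. Passing to dual bases shows that the spans of constructible points are exactly the intersections of constructible hyperplanes. So this family of subspaces is closed under both operations.

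\begin{lemma}\label{lemRigid}
From a cone problem one can compute a network which has a solution in $\R^n$ iff the cone problem has a solution.
\end{lemma}
\begin{proof}
List the facet inequalities of $\Lambda$ as explicit constraints on every variable. By exhaustive search, find a finite construction of the above kind which contains the frame, the coordinate hyperplanes, and all hyperplanes that occur in the constraints. Represent each of its hyperplanes by a rational form $h$.

Choose a rational form $\omega$ which is positive on $\Lambda\setminus\{0\}$ and non-zero at all points of the construction. Represent these points by vectors $c$ with $\omega(c)=1$. Every $h$ vanishes at one of them, so no $h$ is a multiple of $\omega$. Hence we can choose a rational vector $r$ with $\omega(r)=0$ and $h(r)\neq0$ for all $h$. After changing signs, we may assume that $h(r)>0$ for all $h$.

The network has variables $a_h,b_h$ for each hyperplane and $x_c,y_c$ for each point, with the constraints $a_h\rel{EC}b_h$, $x_c\rel{EC}y_c$ and
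\begin{align*}
&x_c\rel Pa_h,\quad y_c\rel Pb_h&&\text{if }h(c)=0,\\
&x_c\rel{NTPP}a_h&&\text{if }h(c)>0,\\
&x_c\rel{NTPP}b_h&&\text{if }h(c)<0.
\end{align*}
It also has the variables of the cone problem. We translate $X\subseteq X_1+\dots+X_l$ as $X\rel P(X_1\bowtie\dots\bowtie X_l)$, and $X\cap Y\neq\{0\}$ as $X\rel CY$. The constraints $X\subseteq\{h\geq0\}$ and $X\subseteq\{h\leq0\}$ become $X\rel Pa_h$ and $X\rel Pb_h$.

Given a solution of the cone problem, intersect its cones with $\{\omega=1\}\cong\R^n$. Let $a_h$ and $b_h$ be the parts $\{h\geq0\}$ and $\{h\leq0\}$ of a large ball. Let $x_c$ be the convex hull of $c$ and the ball of radius $\varepsilon^2$ around $c+\varepsilon r$, and define $y_c$ in the same way with $-r$. For small $\varepsilon>0$, this is a solution of the network.

Conversely, take a solution of the network and place it in $\R^n\times\{1\}$. Choose $\hat c\in x_c\cap y_c$. Choose a non-zero linear form $\hat h$ which is non-negative on $a_h$ and non-positive on $b_h$. The constraints give
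\begin{equation}\label{eqSigns}
\sgn\hat h(\hat c)=\sgn h(c)\qquad\text{for all $h$ and $c$.}
\end{equation}
Applied to the coordinate hyperplanes, this shows that $\hat e_1,\dots,\hat e_{n+1}$ is a basis in which all coordinates of $\hat e_0$ are non-zero. So there is an invertible linear map $T$ which sends $\hat c$ to a multiple of $c$ for every frame point $c$. By \eqref{eqSigns} and induction along the construction,
\[
T\hat c=\alpha_cc\qquad\text{and}\qquad\hat h\circ T^{-1}=\beta_hh
\]
for all $c$ and $h$, with non-zero scalars $\alpha_c$ and $\beta_h$.

Again by \eqref{eqSigns}, we have $\alpha_c\beta_h>0$ whenever $h(c)\neq0$. The point $e_0$ lies on no coordinate hyperplane, every point avoids some coordinate hyperplane, and every hyperplane avoids some frame point. Therefore all $\alpha_c$ and $\beta_h$ have the same sign. Replacing $T$ by $-T$ if necessary, we may assume that they are positive.

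Now apply $T$ to the cones generated by the bodies of the solution. Sums and intersections are preserved. All half-space constraints hold, including those which define $\Lambda$. This solves the cone problem.
\end{proof}

Theorem~\ref{thmUndec} follows from Lemmas~\ref{lemOrthant}, \ref{lemCone} and~\ref{lemRigid}.

\begin{remark}
Consider the orthant problem which consists of \eqref{eqW} for $\gamma=1$ and the constraint $P(1)\in W_1$. It has a solution, and in every solution $W_1$ has infinitely many extreme rays. The proofs of Lemmas~\ref{lemCone} and~\ref{lemRigid} turn a solution by polytopes into a solution by polyhedral cones. So for every $n\geq3$, there is a network which has a solution in $\R^n$ but no solution by polytopes in $\R^n$. By Theorem~\ref{thmMain}(a), the same network can be solved by polytopes in a higher dimension.
\end{remark}

\section{Conclusions}

We have determined when RCC8 networks with betweenness can be decided over bounded convex regions. The problem is decidable on the line and in the plane, and undecidable in each fixed dimension from three onwards. It is EXPTIME-complete when the dimension is unrestricted, and for a network with $k$ constraints the answer is the same in all dimensions $n\geq2k$. Since the negation of a base relation is again an RCC8 relation, the game also decides entailment in unrestricted dimension. It thus provides a sound and complete method for reasoning about topology and betweenness in high-dimensional conceptual spaces.

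Some questions remain. We have not determined the exact complexity of the planar problem. Our proofs use compactness, so they do not cover unbounded regions. It would also be useful to know whether decidability in unrestricted dimension survives when terms may contain intersections, which model conjunctions of concepts.

\end{document}
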